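\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,semicolon]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{mechanism}{Mechanism}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Wsp}{W^{\mathrm{sp}}}
\newcommand{\hsp}{h^{\mathrm{sp}}}
\renewcommand{\paragraph}[1]{\medskip\noindent\textbf{#1}}

\title{Market Design for AI without Compulsion:\\ When Do Creators Join a Data Intermediary?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Must creators be forced to join a data intermediary? \citet{dai2026} show that an intermediary representing every creator can undo an AI firm's monopsony over training data, and they leave open whether it can form voluntarily. We answer this question for arbitrary correlation among creators. Suppose their errors share $d$ common factors and the intermediary may withhold its members' content. Then voluntary membership can sustain the first best in every market if and only if the intermediary's bargaining power is at least
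\[
\alpha_d=2^{-2/3}\Big(1+\frac{2^{1/3}-1}{d+1}\Big)^{-4}.
\]
The threshold does not depend on the number of creators and never exceeds $2^{-2/3}\approx0.63$. Above $2^{-2/3}$, a pro rata rule that does not measure originality makes joining a dominant strategy. Above $1/4$, the same rule leaves only $O(d)$ free riders. We also bound what compulsion can add. In the worst case the open market attains $75\%$ of first-best welfare, the best voluntary arrangement without a right to withhold attains $88.6\%$, and one with that right and equal bargaining power attains between $94.4\%$ and $96.9\%$.
\end{abstract}

\section{Introduction}

AI models learn from content that is costly to produce, and a few firms do most of the buying. \citet{dai2026} show that individual property rights leave creators exposed in such a market. The buyer marks prices down, and original creators lose the most. Their remedy is an intermediary that bargains for all creators and pays them through a two-part tariff. The remedy presumes that everyone has joined and that the intermediary knows how original each member is. They single out these two presumptions as the remaining obstacles to implementation.

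The first obstacle decides what kind of law is needed. If creators join on their own, lawmakers need only permit collective bargaining. If they do not, efficiency requires taking away their right to sell individually. Existing theory gives grounds for pessimism: voluntary participation in public goods typically collapses as the group grows, even when bargaining is costless \citep{olson1965,saijo1999,dixit2000}. We ask whether the same happens in the market for training data.

It does not. We add a membership decision to the model of \citet{dai2026} and allow any number of common factors in creators' errors. A creator who stays out sells directly to the firm. She gains from doing so when the members' extra output makes her own content more valuable, for instance because it cancels an error they share. Two features of statistical estimation limit this gain. The marginal value of a signal rises at most quadratically as the signal gets noisier. And $d$ common errors can make only about $d$ creators hard to replace.

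Our main result turns these limits into an exact \emph{participation threshold} $\alpha_d$ for the intermediary's bargaining power (Theorem~\ref{thm:threshold}). The threshold is $0.386$ with one common factor, as in \citet{dai2026}, and it rises to $0.630$ as the number of factors grows. With equal bargaining power, efficient voluntary membership is guaranteed precisely when there are at most three factors.

We then ask how much is lost when full membership cannot be sustained. The loss is bounded uniformly over all market sizes and correlation structures (Theorem~\ref{thm:welfare}). If the intermediary may withhold content and has equal bargaining power, compulsion adds less than $5.6\%$ of first-best welfare to the best voluntary outcome. If it may not withhold content, the worst-case loss of the best arrangement is $11.4\%$, and this constant is sharp.

Finally, we address the second obstacle. The intermediary can let the firm choose what to buy and divide the proceeds in proportion to members' production costs. This rule makes no reference to originality. With bargaining power above $2^{-2/3}$ it makes joining dominant in every market. With bargaining power above $1/4$, every equilibrium loses at most the rents of $O(d)$ individual creators (Theorem~\ref{thm:prorata}).

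Our analysis is static. Like that of \citet{dai2026}, it treats effort as contractible and costs as known. The exact constants are for their quadratic costs, although a dominant-strategy guarantee holds much more generally (Proposition~\ref{prop:general}).

Section~\ref{sec:lit} reviews the debate and related work. Section~\ref{sec:model} sets up the model and derives the threshold. Section~\ref{sec:welfare} bounds the value of compulsion, and Section~\ref{sec:mech} presents the mechanism. All proofs are in the appendices.

\section{Policy Debate and Literature}\label{sec:lit}

Proposals for licensing training data range from voluntary collectives to compulsory schemes \citep{usco2025}. The disagreement is an old one. \citet{merges1996} argues that rights holders build their own collectives when the law lets them. \citet{besen1992} analyze such collectives as a way to share administrative costs. A related antitrust question is whether a collective may be its members' only channel of sale \citep{lerner2004}. We treat the duty to join and the right to withhold content as separate legal instruments and measure what each contributes.

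The closest work is \citet{dai2026}, from which we take the signal model, the monopsony benchmark and the Nash bargain. Membership and outside options are exogenous there. \citet{achim2026} compares individual and collective rights over training data in a model where the regulator selects the regime and the collective speaks for all active creators. \citet{luo2026} let creators opt out of training, and \citet{zhang2026} study royalties based on attribution. We know of no earlier threshold or welfare guarantee for voluntary membership in a data intermediary.

Our membership game is the open-membership game of \citet{daspremont1983}. It is well known that a coalition can be held together exactly when its payoff covers its members' payoffs from leaving one at a time \citep[e.g.,][]{weikard2009}. It is also known that free riding can defeat Coasean bargaining \citep{dixit2000,ellingsen2016} and that the externality on outsiders is what matters \citep{segal1999}. \citet{aoki2006} uses the sign of this externality to explain why royalty clearing houses are stable while patent pools are not. \citet{horn1988} find that substitutable workers unite while complementary workers divide. Correlated signals can be substitutes and complements within one market \citep{borgers2013}, so a sign condition does not settle our question. We instead bound the total size of the externality.

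Technically, we use variational formulas of the kind familiar from optimal experimental design \citep{elfving1952,pukelsheim1993}, and the fact that regression leverages sum to the number of regressors \citep{hoaglin1978}. The main difficulty is that a creator's departure is a large perturbation, and each departure leads to a different allocation. We construct one system of leverages that controls all departures at once and is accurate enough to give the exact constant.

\section{Membership Model and the Limits of Free Riding}\label{sec:model}

\subsection{Model Setup}

\paragraph{Production of Content.}
There are creators $i\in[N]=\{1,\dots,N\}$ and one AI firm. Creator $i$ exerts effort $h_i\ge0$ at cost $C_i(h_i)=c_ih_i^2/2$, where $c_i>0$. She produces a signal of an unknown state $X$,
\[
s_i=X+\varepsilon_i+\beta_i\cdot\eta,\qquad \varepsilon_i\sim\mathcal N(0,1/h_i),\qquad \eta\sim\mathcal N(0,I_d).
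\]
The noise terms are independent, and the loadings $\beta_i\in\R^d$ are arbitrary. Every covariance matrix of common errors arises in this way, with $d$ equal to its rank. After rescaling, the model of \citet{dai2026} is the case $d=1$ with equal costs.

\paragraph{Aggregation of Data.}
The firm's revenue is the precision of the best linear unbiased estimator of $X$. This is $K(h)=\mathbf 1'\Sigma^{-1}\mathbf 1$, where $\Sigma$ is the covariance matrix of the signals. The Woodbury identity gives
\begin{equation}\label{eq:K}
K(h)=\min_{\Lambda\in\R^d}\Big\{|\Lambda|^2+\sum_ih_i(1-\beta_i\cdot\Lambda)^2\Big\},
\end{equation}
which also defines $K$ when some efforts are zero. The first best $\hsp$ maximizes welfare $K(h)-\sum_iC_i(h_i)$, and $\Wsp>0$ denotes the maximum.

\paragraph{Members and Outsiders.}
Let $S$ be the set of creators who join the intermediary. The others sell on the open market, where the firm sets a unit price for each of them. Inducing effort $h_i$ there takes a price $c_ih_i$. The firm therefore spends $2C_i(h_i)$, and the outsider keeps $C_i(h_i)$. The firm and the intermediary bargain efficiently, so their joint payoff is
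\begin{equation}\label{eq:V}
V(S)=\max_{h\ge0}\Big\{K(h)-\sum_{i\in S}C_i(h_i)-2\sum_{i\notin S}C_i(h_i)\Big\}.
\end{equation}
Let $h(S)$ be the unique maximizer. We call $u_i(S)=C_i(h_i(S))$ the \emph{rent} of creator $i$. An outsider's rent is her payoff. A member's rent is what she would keep if paid her marginal cost on every unit. Welfare is $W(S)=V(S)+\sum_{i\notin S}u_i(S)$. The set $S=\emptyset$ gives the monopsony outcome, and $S=[N]$ gives the first best.

\paragraph{Legal Mandate.}
The intermediary has Nash bargaining power $\alpha\in[0,1]$ and no operating cost. Its mandate determines what happens if talks fail. Under an \emph{exclusive} mandate, members' content is withheld and they earn zero. The firm then earns $V_0(S)$, the maximum in \eqref{eq:V} subject to $h_i=0$ for $i\in S$. Under a \emph{nonexclusive} mandate, members return to the open market. The members' total payoff net of production costs, which we call the \emph{pool}, is thus
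\[
P(S)=\begin{cases}
\alpha\,[V(S)-V_0(S)]&\text{(exclusive)},\\[2pt]
\alpha\,[V(S)-V(\emptyset)]+(1-\alpha)\sum_{i\in S}u_i(\emptyset)&\text{(nonexclusive)}.
\end{cases}
\]
A \emph{sharing rule} specifies real numbers $\pi_i(S)$ with $\sum_{i\in S}\pi_i(S)=P(S)$ for each $S$. Any such rule can be paid out through a two-part tariff with unit price $c_ih_i(S)$ and fixed part $\pi_i(S)-u_i(S)$.

\begin{definition}[Sequence of Play]\leavevmode
\begin{enumerate}
\item The intermediary announces a sharing rule.
\item Creators simultaneously decide whether to join, which determines $S$.
\item The firm bargains with the intermediary and sets prices for outsiders. Efforts are $h(S)$. Each member earns $\pi_i(S)$ and each outsider earns $u_i(S)$.
\end{enumerate}
\end{definition}

An \emph{equilibrium} is a Nash equilibrium of the second step, possibly mixed. It is \emph{efficient} if it yields $\hsp$ with probability one. The third step rules out threats that the bargainers would not want to carry out, such as dissolving the intermediary whenever one creator declines.

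\subsection{What a Free Rider Keeps}

We first bound the two sides of the membership decision. Let $\lambda=\alpha$ under an exclusive mandate and $\lambda=(1+\alpha)/4$ under a nonexclusive one.

\begin{proposition}[Free-Rider Bounds]\label{prop:bounds}
In every market and for all $T\subseteq S\subseteq[N]$,
\[
\frac14\sum_{i\in T}u_i(S)\le\sum_{i\in T}u_i(S\setminus T)\le2^{-2/3}\sum_{i\in T}u_i(S),
\qquad\text{and}\qquad
P(S)\ge\lambda\sum_{i\in S}u_i(S).
\]
\end{proposition}

When a creator leaves, the marginal expense of her effort doubles. If her marginal product is constant, her effort halves and her rent falls to a quarter. If she is hard to replace, her marginal product rises as her effort falls, but no faster than $1/h_i^2$. Her effort must then still fall by a factor of $2^{1/3}$. The two constants are the squares of the effort ratios $1/2$ and $2^{-1/3}$ in the originality penalty of \citet{dai2026}. Here they bound the effect of any group's departure under any correlation structure.

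Note that a fully original creator, with $\beta_i=0$, sits at the lower bound. Relative to her rent, she has the least to gain from leaving.

\subsection{The Participation Threshold}

Some sharing rule makes full membership an equilibrium if and only if
\begin{equation}\label{eq:stable}
P([N])\ge\sum_iu_i([N]\setminus i).
\end{equation}
Our main result determines how large the right side can be. Define
\[
\alpha_d=2^{-2/3}\Big(1+\frac{2^{1/3}-1}{d+1}\Big)^{-4}.
\]

\begin{theorem}[Participation Threshold]\label{thm:threshold}
Fix $d\ge0$ and an exclusive mandate.
\begin{enumerate}
\item[(a)] Every market with $d$ factors satisfies $\sum_iu_i([N]\setminus i)\le\alpha_d\Wsp$. Hence, if $\alpha\ge\alpha_d$, some sharing rule makes full membership an equilibrium.
\item[(b)] If $\alpha<\alpha_d$, there is a market with $d$ factors in which no sharing rule has an efficient equilibrium.
\end{enumerate}
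\end{theorem}

\begin{center}
\begin{tabular}{l|cccccc}
Common factors $d$&0&1&2&3&4&$\to\infty$\\\hline
Threshold $\alpha_d$&0.250&0.386&0.452&0.490&0.514&0.630
\end{tabular}
\end{center}

The hardest market to organize is a small one. It has $d+1$ creators whose large common errors cancel only when all of their signals are combined. Each can leave knowing that the firm still needs her. Part (a) says that no larger population and no pattern of costs or loadings is worse.

For a given market there is also a simple estimate. Let $e=\sum_ih_i\partial_iK/K$ be the elasticity of precision with respect to the scale of the data, evaluated at $\hsp$. The first-order conditions give $\sum_iu_i([N])=\frac{e}{2-e}\Wsp$. By Proposition~\ref{prop:bounds}, the bargaining power needed for \eqref{eq:stable} lies between $\frac14\cdot\frac e{2-e}$ and $2^{-2/3}\cdot\frac e{2-e}$. Strongly diminishing returns to data therefore make the intermediary easy to hold together.

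Without the right to withhold, the firm cannot be pushed below its monopsony profit, so the pool is smaller.

\begin{proposition}[Participation without Exclusivity]\label{prop:coase}
Let the mandate be nonexclusive. If $d\le1$ and $\alpha=1$, some sharing rule makes full membership an equilibrium. For each $d\ge4$, there is a market with $d$ factors in which no equilibrium is efficient, whatever the bargaining power and the sharing rule.
\end{proposition}

With one factor, then, some division of the first-best surplus is always acceptable to the firm and to every creator. With four factors there may be none, despite clear property rights and costless bargaining.

\section{Partial Membership: The Value of Compulsion}\label{sec:welfare}

Compulsory membership always delivers $\Wsp$. To see how much this is worth, define the \emph{welfare guarantee} of a mandate and a bargaining power by
\[
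\mathcal G=\inf_{\text{markets}}\ \sup_{\text{sharing rules, equilibria}}\ \frac{\E\,W(S)}{\Wsp}.
\]
The infimum is over all $N$, $d$, costs and loadings. Let $\bar\theta=1-2^{-1/3}$ and $m=\frac12+\frac1{4\bar\theta}$. Let $y_0\approx0.1029$ be the positive solution of $1-(1-y)^4=2my$, and set
\[
w_0=\frac12+\frac1{4(1-y_0)^4}\approx0.886.
\]

\begin{theorem}[Value of Compulsion]\label{thm:welfare}\leavevmode
\begin{enumerate}
\item[(a)] With no intermediary, $W(\emptyset)\ge\frac34\Wsp$, with equality when $d=0$.
\item[(b)] With a nonexclusive mandate, $\mathcal G\le w_0$ for every $\alpha$, and $\mathcal G=w_0$ for $\alpha=1$.
\item[(c)] With an exclusive mandate, $\mathcal G>0.944$ for every $\alpha\ge\frac12$, and $\mathcal G<0.969$ for $\alpha=\frac12$.
\end{enumerate}
\end{theorem}

Voluntary participation does not collapse because free riding limits itself. An outsider is valuable because members supply a lot. As members leave, outsiders become less valuable, and at some point the pool again covers what the remaining members could earn outside. The proof finds that point among equilibria in which all creators join with the same probability. It shows that enough members remain to recover a fixed part of the deadweight loss.

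The upper bound in (b) applies to any pool that leaves the firm its monopsony profit. In this game, a guarantee above $88.6\%$ therefore requires some power to make the firm worse off or to make creators join.

\section{Mechanism Design: Participation without Measuring Originality}\label{sec:mech}

The sharing rules used so far are tailored to the market. They support one good equilibrium, and those of Section~\ref{sec:welfare} may leave a member with a negative payoff for some realizations of $S$. We now look for a single rule with nonnegative payoffs that performs well in all equilibria.

\subsection{Aumann--Shapley Sharing Can Fail on Participation}

\citet{dai2026} divide the pool in proportion to the Aumann--Shapley weights
\[
\hsp_i\int_0^1\big[\partial_iK(v\hsp)-c_iv\hsp_i\big]\,dv,
\]
which sum to $\Wsp$. Their participation argument takes these weights to be nonnegative, which need not be so.

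\begin{lemma}[Negative Weights]\label{lem:AS}
There is a one-factor market with equal costs and positive loadings in which some creator's weight is negative. For every $\alpha>0$, she prefers to leave.
\end{lemma}

\subsection{Robust Contract: Pro Rata Sharing}

\begin{mechanism}[Pro Rata Sharing]\label{mech}\leavevmode
\begin{enumerate}
\item The firm orders an effort level from each member and reimburses its cost.
\item The firm pays the intermediary the negotiated pool $P(S)$.
\item The intermediary divides the pool in proportion to the reimbursements,
\[
\pi_i(S)=P(S)\,\frac{u_i(S)}{\sum_{j\in S}u_j(S)},
\]
and divides it equally if nothing was ordered.
\end{enumerate}
\end{mechanism}

The next result covers all coarse correlated equilibria. These are the distributions over $S$ under which no creator gains by committing to a fixed decision. They include all Nash equilibria and the long-run outcomes of no-regret learning.

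\begin{theorem}[Pro Rata Sharing Attains Participation]\label{thm:prorata}
Consider Mechanism~\ref{mech} in any market with $d$ factors.
\begin{enumerate}
\item[(a)] Suppose the mandate is exclusive and $\alpha>2^{-2/3}$. Then joining is weakly dominant, no group of members can raise its total payoff by leaving, and every coarse correlated equilibrium is efficient.
\item[(b)] Suppose $\lambda>\frac14$, which means $\alpha>\frac14$ under an exclusive mandate and $\alpha>0$ under a nonexclusive one. Let $\kappa=\frac{64\lambda}{3(4\lambda-1)}$. In every pure equilibrium, at most $\kappa d$ outsiders sell anything. In every coarse correlated equilibrium,
\[
\Wsp-\E\,W(S)\le\kappa d\;\E\max_{i\notin S}u_i(S),
\]
where an empty maximum is zero. If each type $(c_i,\beta_i)$ is shared by at least $k$ creators, the loss is at most $\frac{\kappa d}{2k}\Wsp$.
\end{enumerate}
\end{theorem}

Part (b) reverses the usual effect of group size. A creator stays out only if her signal has high statistical leverage, and the leverages of all creators sum to at most $d$. As the market is replicated, every equilibrium approaches the first best. This holds even for a weak intermediary with no right to withhold content.

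\paragraph{Information.}
The division of the pool uses only the firm's orders and members' costs. Under an exclusive mandate with $\alpha<1$, the pool can be collected as a share $\alpha$ of the firm's revenue net of its spending on content, after a deductible $V_0(S)$. As in revenue-sharing contracts for supply chains \citep{cachon2005}, the firm then chooses $h(S)$ out of self-interest. The deductible is zero at full membership. If it is fixed at zero for every nonempty $S$, the pool only grows, and Theorem~\ref{thm:prorata} holds with the same proof. The whole mechanism can then be written without reference to the loadings. It requires auditable revenue, and only the firm, which builds the estimator, has to know who is original.

\subsection{Remaining Challenges and Legal Implementation}

Our results suggest an order of priority for lawmakers. When creators are many relative to the errors they share, a nonexclusive collective is nearly efficient. When errors are more varied, the right to withhold content secures most of the first best, and all of it if bargaining power is high enough. A duty to join can add only the remainder bounded in Theorem~\ref{thm:welfare}.

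The numerical thresholds depend on quadratic costs, but the existence of a dominance threshold below one does not. For general costs, an outsider costs the firm $hC_i'(h)$, and a creator's rent is $hC_i'(h)-C_i(h)$.

\begin{proposition}[General Costs]\label{prop:general}
Suppose each $C_i$ is twice continuously differentiable on $(0,\infty)$, that $C_i(0)=C_i'(0)=0$, and that $C_i(h)$ and $hC_i'(h)$ are strictly convex. Suppose supply elasticities are at most $\mathcal E<\infty$, that is, $C_i'(h)\le\mathcal E\,hC_i''(h)$. Under an exclusive mandate with
\[
\alpha\ge(1+1/\mathcal E)^{-1/(1+2\mathcal E)},
\]
sharing in proportion to rents makes joining weakly dominant in every market.
\end{proposition}

Several questions remain open. Proposition~\ref{prop:coase} does not cover $d=2,3$, and Theorem~\ref{thm:welfare}(c) leaves a gap of $2.5$ percentage points. We have also assumed a single intermediary, so a departing group cannot set up a rival one. Private costs and hidden effort would add information rents to the claims on the pool.

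\section{Conclusion}

A market for training data is easier to organize than the theory of collective action would suggest. The gain from free riding is governed by the number of errors that creators share, and it stays bounded relative to total surplus however many creators there are. This yields an exact threshold for efficient voluntary membership and a uniform bound on the value of compulsion. It also yields a simple institution: a collective that may withhold content, lets the buyer choose what to order, and shares its proceeds pro rata.

\begin{thebibliography}{99}\small
\bibitem[Achim(2026)]{achim2026} P. Achim. Learning to compete: Intellectual property and generative AI. arXiv:2612.15389, 2026.
\bibitem[Aoki(2006)]{aoki2006} R. Aoki. Clearing houses and patent pools: Access to genetic patents. Discussion paper, Hitotsubashi University, 2006.
\bibitem[Besen et~al.(1992)]{besen1992} S. Besen, S. Kirby, and S. Salop. An economic analysis of copyright collectives. \emph{Virginia Law Review} 78, 1992.
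\bibitem[B\"orgers et~al.(2013)]{borgers2013} T. B\"orgers, A. Hernando-Veciana, and D. Kr\"ahmer. When are signals complements or substitutes? \emph{Journal of Economic Theory} 148, 2013.
\bibitem[Cachon and Lariviere(2005)]{cachon2005} G. Cachon and M. Lariviere. Supply chain coordination with revenue-sharing contracts: Strengths and limitations. \emph{Management Science} 51, 2005.
\bibitem[Dai et~al.(2026)]{dai2026} Y. Dai, M. Farboodi, N. Golrezaei, and S. Shahshahani. Market design for AI: Beyond the copyright binary. arXiv:2606.12260, version of July 2026.
\bibitem[d'Aspremont et~al.(1983)]{daspremont1983} C. d'Aspremont, A. Jacquemin, J. Gabszewicz, and J. Weymark. On the stability of collusive price leadership. \emph{Canadian Journal of Economics} 16, 1983.
\bibitem[Dixit and Olson(2000)]{dixit2000} A. Dixit and M. Olson. Does voluntary participation undermine the Coase theorem? \emph{Journal of Public Economics} 76, 2000.
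\bibitem[Elfving(1952)]{elfving1952} G. Elfving. Optimum allocation in linear regression theory. \emph{Annals of Mathematical Statistics} 23, 1952.
\bibitem[Ellingsen and Paltseva(2016)]{ellingsen2016} T. Ellingsen and E. Paltseva. Confining the Coase theorem: Contracting, ownership, and free-riding. \emph{Review of Economic Studies} 83, 2016.
\bibitem[Hoaglin and Welsch(1978)]{hoaglin1978} D. Hoaglin and R. Welsch. The hat matrix in regression and ANOVA. \emph{The American Statistician} 32, 1978.
\bibitem[Horn and Wolinsky(1988)]{horn1988} H. Horn and A. Wolinsky. Worker substitutability and patterns of unionisation. \emph{Economic Journal} 98, 1988.
\bibitem[Lerner and Tirole(2004)]{lerner2004} J. Lerner and J. Tirole. Efficient patent pools. \emph{American Economic Review} 94, 2004.
\bibitem[Luo et~al.(2026)]{luo2026} L. Luo, E. Manzoor, N. Yang, and F. Yao. Paying creators for training data can increase AI displacement. arXiv:2611.20204, 2026.
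\bibitem[Merges(1996)]{merges1996} R. Merges. Contracting into liability rules: Intellectual property rights and collective rights organizations. \emph{California Law Review} 84, 1996.
\bibitem[Olson(1965)]{olson1965} M. Olson. \emph{The Logic of Collective Action}. Harvard University Press, 1965.
\bibitem[Pukelsheim(1993)]{pukelsheim1993} F. Pukelsheim. \emph{Optimal Design of Experiments}. Wiley, 1993.
\bibitem[Saijo and Yamato(1999)]{saijo1999} T. Saijo and T. Yamato. A voluntary participation game with a non-excludable public good. \emph{Journal of Economic Theory} 84, 1999.
\bibitem[Segal(1999)]{segal1999} I. Segal. Contracting with externalities. \emph{Quarterly Journal of Economics} 114, 1999.
\bibitem[U.S. Copyright Office(2025)]{usco2025} U.S. Copyright Office. \emph{Copyright and Artificial Intelligence, Part 3: Generative AI Training}. Pre-publication version, 2025.
\bibitem[Weikard(2009)]{weikard2009} H.-P. Weikard. Cartel stability under an optimal sharing rule. \emph{The Manchester School} 77, 2009.
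\bibitem[Zhang et~al.(2026)]{zhang2026} L. Zhang, X. Jiang, J. Deng, B. Li, J. W. Ma, and C. Donahue. What's a credit worth? A market framework for attribution-aware compensation in generative music. arXiv:2607.00641, 2026.
\end{thebibliography}

\appendix
\begin{center}\LARGE Technical Appendices\end{center}

\section{Proofs for Section~\ref{sec:model}}

We first express the bargaining problem as a fourth-power regression and derive its dual. We then prove Proposition~\ref{prop:bounds}, Theorem~\ref{thm:threshold} and Proposition~\ref{prop:coase}. Throughout the appendices,
\[
t=2^{1/3},\qquad\tau=t-1\approx0.2599,\qquad b_i=(2c_i)^{-1/4},\qquad r_i(\Lambda)=b_i(1-\beta_i\cdot\Lambda).
\]

\subsection{Two Variational Forms}

For weights $\mu\in[0,1]^N$, let $\mathcal V(\mu)=\max_{h\ge0}\{K(h)-\sum_iC_i(h_i)/\mu_i\}$, where $\mu_i=0$ forces $h_i=0$. Then $V(S)$ corresponds to weights $1$ on $S$ and $\frac12$ elsewhere. Likewise, $V_0(S)$ corresponds to weights $0$ on $S$ and $\frac12$ elsewhere.

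\begin{lemma}[Variational Forms]
We have
\begin{equation}\label{eq:min}
\mathcal V(\mu)=\min_\Lambda\Big\{|\Lambda|^2+\sum_i\mu_ir_i(\Lambda)^4\Big\}.
\end{equation}
At the unique minimizer $\Lambda$, write $r_i=r_i(\Lambda)$ and $z_i=\mu_ir_i^3$. Then $\Lambda$ and the optimal efforts satisfy
\begin{equation}\label{eq:foc}
\Lambda=2\sum_iz_ib_i\beta_i,\qquad h_i=2\mu_ib_i^2r_i^2,\qquad C_i(h_i)=\mu_i^2r_i^4.
\end{equation}
If all $\mu_i>0$, this $z$ attains the maximum in
\begin{equation}\label{eq:max}
\mathcal V(\mu)=\max_{z\in\R^N}\Big\{4\,b\cdot z-\Big|2\sum_iz_ib_i\beta_i\Big|^2-3\sum_i\mu_i^{-1/3}|z_i|^{4/3}\Big\}.
\end{equation}
\end{lemma}

\begin{proof}
For fixed $\Lambda$, the maximum of $h_i(1-\beta_i\cdot\Lambda)^2-C_i(h_i)/\mu_i$ is $\mu_ir_i(\Lambda)^4$, attained at $h_i=2\mu_ib_i^2r_i(\Lambda)^2$. With \eqref{eq:K}, this gives ``$\le$'' in \eqref{eq:min}. The first-order condition of \eqref{eq:min} is the first identity in \eqref{eq:foc}. At the stated efforts it reads $\Lambda=\sum_ih_i(1-\beta_i\cdot\Lambda)\beta_i$, so $\Lambda$ also attains the minimum in \eqref{eq:K}. Hence these efforts attain the bound, which proves \eqref{eq:min} and \eqref{eq:foc}.

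Young's inequality states that
\begin{equation}\label{eq:young}
\mu r^4\ge4zr-3\mu^{-1/3}|z|^{4/3},\qquad\text{with equality at }z=\mu r^3.
\end{equation}
Substituting it in \eqref{eq:min} and minimizing the resulting quadratic in $\Lambda$ gives ``$\ge$'' in \eqref{eq:max}. For $z_i=\mu_ir_i^3$ both steps are equalities, by \eqref{eq:foc}.
\end{proof}

We write $\Lambda(S)$, $r(S)$ and $z(S)$ for the solution at membership $S$. By \eqref{eq:foc},
\begin{equation}\label{eq:dict}
r_i^4=|z_i|^{4/3}=u_i\quad(i\in S),\qquad\qquad r_i^4=4u_i,\quad|z_i|^{4/3}=t^2u_i\quad(i\notin S).
\end{equation}
Consider the solutions for two positive weight vectors $\mu$ and $\tilde\mu$. The first identity in \eqref{eq:foc} gives
\begin{equation}\label{eq:cross}
z\cdot(\tilde r-r)=-\tfrac12\Lambda\cdot(\tilde\Lambda-\Lambda),\qquad
\tilde z\cdot(\tilde r-r)=-\tfrac12\tilde\Lambda\cdot(\tilde\Lambda-\Lambda).
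\end{equation}
Each solution does at least as well as the other in its own problem. Adding the two comparisons, first for \eqref{eq:min} and then for \eqref{eq:max}, yields
\begin{equation}\label{eq:rp}
\sum_i(\mu_i-\tilde\mu_i)(r_i^4-\tilde r_i^4)\le0,\qquad
\sum_i(\mu_i^{-1/3}-\tilde\mu_i^{-1/3})(|z_i|^{4/3}-|\tilde z_i|^{4/3})\le0.
\end{equation}

\subsection{Free-Rider Bounds (Proof of Proposition~\ref{prop:bounds})}

\begin{proof}
Apply \eqref{eq:rp} to the memberships $S$ and $S\setminus T$, and use \eqref{eq:dict}. The two inequalities become $\sum_Tu_i(S)\le4\sum_Tu_i(S\setminus T)$ and $t^2\sum_Tu_i(S\setminus T)\le\sum_Tu_i(S)$, which is the first claim. Using $\Lambda(S)$ as a trial point in \eqref{eq:min} for $V_0(S)$ and for $V(\emptyset)$ gives
\begin{equation}\label{eq:pool}
V(S)-V_0(S)\ge\sum_{i\in S}u_i(S),\qquad V(S)-V(\emptyset)\ge\frac12\sum_{i\in S}u_i(S).
\end{equation}
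The first claim with $T=S$ gives $\sum_Su_i(\emptyset)\ge\frac14\sum_Su_i(S)$. The bound on $P(S)$ follows under both mandates.
\end{proof}

\subsection{Participation Threshold (Proof of Theorem~\ref{thm:threshold})}

Let $n=d+1$. In this subsection $\Lambda$, $r$ and $z$ denote the solution at full membership, and
\[
Q=|\Lambda|^2,\qquad Y=\sum_ir_i^4,\qquad M=Y+\tfrac32Q,\qquad\text{so that}\quad\Wsp=Y+Q.
\]
Define $\phi(a)=t^4(1+\tau a)^{-4}$ and $\chi(a)=a\phi(a)$. Then
\[
\chi'(a)=\frac{t^4(1-3\tau a)}{(1+\tau a)^5},\qquad\chi''(a)=-\frac{t^4\tau(8-12\tau a)}{(1+\tau a)^6},
\]
so $\chi$ is increasing and concave on $[0,1]$. Let $a\mapsto A_na+B_n$ be its tangent at $1/n$. We have $A_n,B_n>0$ and
\begin{equation}\label{eq:tangent}
A_n+nB_n=\phi(1/n)=4\alpha_d,\qquad\frac{nB_n}{A_n}=\frac{4\tau}{n-3\tau}<1\quad\text{for }n\ge2.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
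\emph{Part (a).} If $d=0$, the residuals do not depend on membership, and the sum equals $\Wsp/4$. For $d\ge1$ it suffices to prove
\begin{equation}\label{eq:goal}
4\sum_iu_i([N]\setminus i)\le A_nY+nB_nM.
\end{equation}
Indeed, the right side equals $(A_n+nB_n)Y+\frac32nB_nQ$, which is at most $4\alpha_d(Y+Q)$ by \eqref{eq:tangent}. For $d\ge2$, inequality \eqref{eq:goal} is Lemma~\ref{lem:dim} below.

Let $d=1$. Each function $f_i=r_i(\cdot)^4$ is convex on $\R$. Let $T_+=\{i:f_i'(\Lambda)\ge0\}$ and let $T_-$ be its complement. The functions $f_j$ with $j\in T_+$ are nondecreasing on $[\Lambda,\infty)$. Lowering their weights lowers the derivative of the objective in \eqref{eq:min} on that half-line, which moves its minimizer weakly to the right. Thus $\Lambda\le\Lambda([N]\setminus i)\le\Lambda(T_-)$ for $i\in T_+$, and so $u_i([N]\setminus i)\le u_i(T_-)$. The same argument applies to $T_-$ with directions reversed. Therefore
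\begin{equation}\label{eq:camps}
\sum_iu_i([N]\setminus i)\le\sum_{i\in T_+}u_i(T_-)+\sum_{i\in T_-}u_i(T_+).
\end{equation}
By Lemma~\ref{lem:scale} below, four times the right side is at most $M[\chi(\tilde a_{T_+})+\chi(\tilde a_{T_-})]$, where $\tilde a_{T_+}+\tilde a_{T_-}\le Y/M\le1$. Bounding $\chi$ by its tangent at $\frac12$ gives \eqref{eq:goal}.

\emph{Part (b).} Consider the \emph{simplex market}. It has $n$ creators with $c_i=\frac12$ and $\beta_i=Lv_i$, where $v_1,\dots,v_n$ span $\R^d$ and sum to zero. The residual vector ranges over the hyperplane $\sum_ir_i=n$. The quadratic term in \eqref{eq:min} is $L^{-2}$ times a fixed quadratic function of the residuals. As $L\to\infty$, the solution for positive weights therefore converges to the minimizer of $\sum_i\mu_ir_i^4$ on the hyperplane, which is $r_i=n\mu_i^{-1/3}/\sum_j\mu_j^{-1/3}$. If a fraction $q$ of creators are members, then $\sum_j\mu_j^{-1/3}=nt(1-\bar\theta q)$. Hence
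\begin{equation}\label{eq:simplex}
\frac{V(S)}n\to\frac1{2(1-\bar\theta q)^3},\qquad u_i(S)\to\frac1{4(1-\bar\theta q)^4}\quad(i\notin S).
\end{equation}
In particular $\Wsp\to n$, $V(\emptyset)\to n/2$ and $u_i([N]\setminus i)\to\alpha_d$. If $\alpha<\alpha_d$, condition \eqref{eq:stable} fails for large $L$. All first-best efforts in this market are positive. The first-order conditions $\partial_iK=c_ih_i$ and $\partial_iK=2c_ih_i$ cannot both hold at $\hsp$, so only full membership is efficient.
\end{proof}

A departure changes both the scale of production and its composition. The next lemma separates the two effects.

\begin{lemma}[Rescaling]\label{lem:scale}
Let $T\subseteq[N]$, and let $\mu$ and $\tilde r$ be the weights and residuals at membership $[N]\setminus T$. There is $\gamma\ge1$ such that
\begin{equation}\label{eq:mono}
\sum_j(\mu_j\gamma^3\tilde r_j^3-r_j^3)(\gamma\tilde r_j-r_j)\le0,
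\end{equation}
and such that $\tilde a_T=M^{-1}\sum_{j\in T}(\gamma\tilde r_j/t)^4$ satisfies
\[
\tilde a_T\le\frac1M\sum_{j\in T}r_j^4,\qquad4\sum_{j\in T}u_j([N]\setminus T)\le M\chi(\tilde a_T).
\]
\end{lemma}

\begin{proof}
Let $\tilde Q=|\tilde\Lambda|^2$ and $\tilde Y=\sum_j\mu_j\tilde r_j^4$. Since $\tilde Y+\tilde Q=V([N]\setminus T)\le Y+Q$, the equation
\begin{equation}\label{eq:gamma}
\gamma^3(\tilde Y+\tilde Q+Q/2)=M
\end{equation}
defines $\gamma=1+\delta$ with $\delta\ge0$.

By \eqref{eq:cross}, the left side of \eqref{eq:mono} equals
\[
(\gamma-1)(\gamma^3\tilde Y-Y)-\tfrac12(\gamma^3\tilde\Lambda-\gamma\Lambda)\cdot(\tilde\Lambda-\Lambda).
\]
By \eqref{eq:gamma}, $\gamma^3\tilde Y-Y=\frac12(3-\gamma^3)Q-\gamma^3\tilde Q$. The expression is thus $-\frac12$ times
\[
(1-\delta+3\delta^2+3\delta^3+\delta^4)\,Q+\gamma^3(1+2\delta)\,\tilde Q-\gamma(\gamma^2+1)\,\Lambda\cdot\tilde\Lambda.
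\]
This quadratic form in $(\Lambda,\tilde\Lambda)$ is nonnegative, because
\[
(1-\delta+3\delta^2)\,\gamma\,(1+2\delta)=1+2\delta+2\delta^2+7\delta^3+6\delta^4\ge\Big(1+\delta+\frac{\delta^2}2\Big)^2=\frac{(\gamma^2+1)^2}4.
\]
This proves \eqref{eq:mono}.

The terms of \eqref{eq:mono} with $j\notin T$ are nonnegative. For $j\in T$ put $p_j=\gamma\tilde r_j/t$, so that the term equals $(p_j^3-r_j^3)(p_j-r_j)+\tau(p_j^3-r_j^3)p_j$. The first summand is nonnegative, so $\sum_Tp_j^4\le\sum_Tr_j^3p_j$. H\"older's inequality then gives $\sum_Tp_j^4\le\sum_Tr_j^4$, which is the bound on $\tilde a_T$.

Next, \eqref{eq:young} with unit weights gives $Y\ge4\gamma^3\,\tilde z\cdot r-3\gamma^4\sum_j|\tilde z_j|^{4/3}$. Here $\tilde z\cdot r=\tilde Y+\frac12(\tilde Q-\Lambda\cdot\tilde\Lambda)$ by \eqref{eq:cross}, and $\gamma^4\sum_j|\tilde z_j|^{4/3}=\gamma^4\tilde Y-\tau M\tilde a_T$. Eliminating $\tilde Y$ by \eqref{eq:gamma} and using $Y=M-\frac32Q$, we get
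\[
3M(\delta-\tau\tilde a_T)\ge(1+3\delta^2+4\delta^3+\tfrac32\delta^4)\,Q+\gamma^3(1+3\delta)\,\tilde Q-2\gamma^3\,\Lambda\cdot\tilde\Lambda.
\]
The right side is nonnegative because $(1+3\delta^2)(1+3\delta)\ge\gamma^3$. Hence $\gamma\ge1+\tau\tilde a_T$, and
\[
4\sum_{j\in T}u_j([N]\setminus T)=\sum_{j\in T}\tilde r_j^4=\frac{t^4M\tilde a_T}{\gamma^4}\le M\chi(\tilde a_T).\qedhere
\]
\end{proof}

\begin{lemma}[Dimension Bound]\label{lem:dim}
Inequality \eqref{eq:goal} holds for $n\ge3$.
\end{lemma}

\begin{proof}
\emph{Step 1: Leverages.} Let $I=\{j:r_j\ne0\}$. By Proposition~\ref{prop:bounds}, creators outside $I$ contribute nothing to \eqref{eq:goal}. For $j\in I$ put
\[
a_j=r_j^4/M\in(0,1],\qquad\omega_j=\frac{a_j^2}{a_j+1/5}.
\]
Let $F\subseteq\R^I$ consist of the vectors $\big(b_j(\xi_0-\beta_j\cdot\xi)/r_j\big)_{j\in I}$ with $(\xi_0,\xi)\in\R\times\R^d$. This subspace has dimension at most $n$ and contains the all-ones vector. Let $\ell_j\ge0$ be the $j$th diagonal entry of the orthogonal projection onto $\{(\sqrt{\omega_k}\,x_k)_{k\in I}:x\in F\}$. Then
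\begin{equation}\label{eq:lev}
\sum_j\ell_j\le n,\qquad\omega_ix_i^2\le\ell_i\sum_j\omega_jx_j^2\quad\text{for all }x\in F,\ i\in I.
\end{equation}
We will show that each $i\in I$ satisfies
\begin{equation}\label{eq:each}
\chi(\tilde a_{\{i\}})\le A_na_i+B_n\ell_i.
\end{equation}
Summing over $i$ and using Lemma~\ref{lem:scale} then proves \eqref{eq:goal}.

\emph{Step 2: One departure.} Fix $i\in I$, write $a=a_i$, and apply Lemma~\ref{lem:scale} with $T=\{i\}$. The vector with entries $x_j=\gamma\tilde r_j/r_j-1$ lies in $F$. Let $g(x)=x((1+x)^3-1)\ge0$, $s=(1+x_i)/t$ and $D=1-s^3$. Dropping the nonnegative terms with $j\notin I$ from \eqref{eq:mono} gives
\begin{equation}\label{eq:energy}
\sum_{j\in I\setminus i}a_jg(x_j)\le a\,x_iD.
\end{equation}
In particular $x_iD\ge0$, which forces $1/t\le s\le1$. Define $\nu\in[0,1]$ by $1/s=1+\tau\nu$. Then
\begin{equation}\label{eq:nu}
x_i=s\tau(1-\nu),\qquad D\le3(1-s)=3s\tau\nu,\qquad x_iD\le\tfrac34\tau^2<0.051.
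\end{equation}
Since $\tilde a_{\{i\}}=as^4$, we have $\chi(\tilde a_{\{i\}})=a\,\phi(\hat a)$ with $\hat a=\nu+as^3$. If $\phi(\hat a)\le A_n$, then \eqref{eq:each} is immediate. Assume from now on that $\phi(\hat a)>A_n$. Because $A_n\ge A_3>1.23>\phi(0.8)$, we have $\hat a<0.8$. Thus $\nu<1$ and $x_i>0$.

\emph{Step 3: A lower bound on the leverage.} For every real $x$,
\begin{equation}\label{eq:scalar}
3x^2\le g(x)\,\big(1.04+3g(x)\big).
\end{equation}
To see this, put $v=1+x$ and $\sigma=(1+v+v^2)/3>0$, so that $g(x)=3x^2\sigma$. It suffices to show $1\le1.04\,\sigma+(v^3-1)^2$. This is clear for $v\ge1$ and for $v\le0$. For $0<v<1$ it follows from $\sigma\ge v$ and $2v^2-v^5\le1.2\cdot0.8^{2/3}<1.04$.

For $j\ne i$, \eqref{eq:energy} and \eqref{eq:nu} give $a_jg(x_j)<0.051$. Multiplying \eqref{eq:scalar} by $a_j^2$ therefore yields
\[
3a_j^2x_j^2\le a_jg(x_j)\,(1.04\,a_j+0.153)\le a_jg(x_j)\,(a_j+\tfrac15).
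\]
So $\sum_{j\ne i}\omega_jx_j^2\le a\,x_iD/3$. By \eqref{eq:lev} and \eqref{eq:nu}, $\ell_i>0$ and
\[
\frac a{\ell_i}\le a+\Big(a+\frac15\Big)\frac D{3x_i}\le\frac{a+\nu/5}{1-\nu}.
\]
Let $y=\max\{\hat a-0.4,0\}<0.4$ and $J=\hat a+2y^2$. Convexity gives $(1+\tau\nu)^3\le1+\nu$, so $a=(\hat a-\nu)/s^3\le(\hat a-\nu)(1+\nu)$. Hence
\begin{align*}
(1-\nu)J-(a+\nu/5)&\ge2y^2-\nu(2\hat a-0.8+2y^2)+\nu^2\\
&\ge2y^2-2\nu y(1+y)+\nu^2\ \ge\ y^2\big(2-(1+y)^2\big)\ \ge\ 0.
\end{align*}
We conclude that $\ell_i\ge a/J$. Thus \eqref{eq:each} will follow from
\begin{equation}\label{eq:last}
\phi(\hat a)\,J\le A_nJ+B_n.
\end{equation}

\emph{Step 4: Proof of \eqref{eq:last}.} If $y=0$, then $J=\hat a$, and \eqref{eq:last} says that $\chi$ lies below its tangent. Suppose $y>0$, so that $J>\frac13$. To the right of $\frac13$, the tangent at $1/n$ lies weakly above the tangent at $\frac13$. It is therefore enough to treat $n=3$. We have $A_3>1.23$, $\chi'(0.4)<1.06$ and $B_3<0.2$. By concavity,
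\[
\chi(\hat a)-A_3\hat a\le\chi(0.4)-0.4A_3-\big(A_3-\chi'(0.4)\big)y\le B_3-0.17y\le B_3\big(1-\tfrac34y\big).
\]
Consequently
\[
\big(\phi(\hat a)-A_3\big)J\le B_3\Big(1-\frac34y\Big)\Big(1+\frac{2y^2}{0.4+y}\Big)\le B_3.
\]
The last inequality is equivalent to $1.5y^2-1.25y+0.3\ge0$, and this quadratic has negative discriminant.
\end{proof}

\subsection{Participation without Exclusivity (Proof of Proposition~\ref{prop:coase})}

\begin{proof}
A market with $d=0$ is a one-factor market with zero loadings, so let $d=1$. Let $U$ be the right side of \eqref{eq:camps}, and let $R=\sum_{T_+}u_i(T_+)+\sum_{T_-}u_i(T_-)$. The second inequality of \eqref{eq:rp}, for the memberships $T_+$ and $T_-$, gives $R\ge t^2U$.

For any $S$, use $z(S)$ as a trial point in \eqref{eq:max} at full membership, and then apply \eqref{eq:pool}. This gives
\[
\Wsp\ge V(S)+3\tau t^2\sum_{i\notin S}u_i(S)\ge V(\emptyset)+\frac12\sum_{i\in S}u_i(S)+3\tau t^2\sum_{i\notin S}u_i(S).
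\]
Adding the cases $S=T_+$ and $S=T_-$, we get $2(\Wsp-V(\emptyset))\ge t^2(\frac12+3\tau)U\ge2U$, since $t^2(\frac12+3\tau)>2.03$. With \eqref{eq:camps}, this proves \eqref{eq:stable} for $\alpha=1$.

For the second claim, evaluating \eqref{eq:V} at $h(\emptyset)$ gives $V(S)\ge V(\emptyset)+\sum_Su_i(\emptyset)$. Every nonexclusive pool therefore satisfies
\begin{equation}\label{eq:cap}
P(S)\le V(S)-V(\emptyset).
\end{equation}
In the simplex market this bound on $P([N])$ tends to $n/2$. The right side of \eqref{eq:stable} tends to $n\alpha_d$, and $\alpha_d>\frac12$ for $d\ge4$.
\end{proof}

\section{Proofs for Section~\ref{sec:welfare}}

We prove Theorem~\ref{thm:welfare} in three parts. Recall that $\bar\theta=1-1/t\approx0.2063$ and $m\approx1.7118$. On $[0,\bar\theta]$ define
\[
w(y)=\frac{3/4-my}{(1-y)^4},\qquad\psi(y)=\frac{1-(1-y)^4}2-my.
\]
The derivative of $w$ has the sign of $3-m(1+3y)>0$. Since $m\bar\theta+(1-\bar\theta)^4=\frac34$, the function $w$ increases from $\frac34$ to $1$. The function $\psi$ is strictly concave, with $\psi(0)=0$, $\psi'(0)>0$ and $\psi(\bar\theta)<0$. So it is positive on $(0,y_0)$ and negative on $(y_0,\bar\theta]$. Also $w(y_0)=w_0$.

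\subsection{The Open Market (Proof of Theorem~\ref{thm:welfare}(a))}

\begin{proof}
Using $\Lambda(S)$ as a trial point in \eqref{eq:min} at full membership gives $\Wsp\le V(S)+2\sum_{i\notin S}u_i(S)$. That is,
\begin{equation}\label{eq:dwl}
\Wsp-W(S)\le\sum_{i\notin S}u_i(S).
\end{equation}
By \eqref{eq:min} and \eqref{eq:dict}, $W(\emptyset)=|\Lambda(\emptyset)|^2+3\sum_iu_i(\emptyset)$. Hence $\Wsp\le\frac43W(\emptyset)$. All steps are equalities when $d=0$.
\end{proof}

\subsection{Lower Bounds in Theorem~\ref{thm:welfare}(b) and (c)}

\begin{proof}
\emph{Step 1: Equilibria.} Let $S$ contain each creator independently with probability $q$, and define the polynomial
\[
\Gamma(q)=\E P(S)-q\sum_i\E u_i(S\setminus i).
\]
If $\Gamma(1)\ge0$, then \eqref{eq:stable} holds and the first best is attained. Assume $\Gamma(1)<0$.

Any root $q\in(0,1)$ of $\Gamma$ is an equilibrium probability under some sharing rule. To construct the rule, let $\delta_i=\E u_i(S\setminus i)-\E\big[P(S\cup i)/|S\cup i|\big]$. Then $\sum_i\delta_i=-\Gamma(q)/q=0$. Set
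\[
\pi_i(S)=\frac{P(S)}{|S|}+\frac1{Nq}\sum_{j\in S}(\delta_i-\delta_j).
\]
These shares sum to $P(S)$. Conditional on $i\in S$, the second term has mean $\delta_i$. So every creator is indifferent between joining and staying out.

\emph{Step 2: Welfare.} For any $q$, let $\bar Q=\E|\Lambda(S)|^2$ and $G=\sum_i\E\,r_i(S\setminus i)^4$. By Proposition~\ref{prop:bounds} and \eqref{eq:dict},
\[
\sum_i\E\,r_i(S\cup i)^4=\rho\,G,\qquad\text{where }\rho=(1-\theta)^4\text{ for some }\theta\in[0,\bar\theta].
\]
We have $G>0$. Otherwise some $r(S)$ would vanish, and \eqref{eq:foc} would give $\Lambda(S)=0$ and hence $r(S)=b\neq0$. By \eqref{eq:min} and \eqref{eq:dict},
\[
\E V(S)=\bar Q+G\big[q\rho+\tfrac12(1-q)\big],\qquad\E W(S)=\bar Q+G\big[q\rho+\tfrac34(1-q)\big].
\]
Put $y=q\theta$ and $\bar\Lambda=\E\Lambda(S)$. Residuals are affine in $\Lambda$, so $r_i(\bar\Lambda)=q\,\E r_i(S\cup i)+(1-q)\,\E r_i(S\setminus i)$. The inequalities of Minkowski and Jensen give $\sum_ir_i(\bar\Lambda)^4\le G(1-y)^4$ and $|\bar\Lambda|^2\le\bar Q$. Using $\bar\Lambda$ as a trial point in \eqref{eq:min},
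\[
\Wsp\le\bar Q+G(1-y)^4,\qquad V(\emptyset)\le\bar Q+\tfrac12G(1-y)^4.
\]
The function $m\theta+(1-\theta)^4$ has derivative at most $m-2<0$ on $[0,\bar\theta]$ and equals $\frac34$ at $\bar\theta$. Hence $q(\frac34-\rho)\le my$. Since $w\le1$, it follows that
\begin{equation}\label{eq:ratio}
\frac{\E W(S)}{\Wsp}\ge\frac{\bar Q+G(3/4-my)}{\bar Q+G(1-y)^4}\ge w(y).
\end{equation}

\emph{Step 3: Nonexclusive mandate with $\alpha=1$.} Here $\Gamma(q)=\E V(S)-V(\emptyset)-qG/4$. Step 2 gives
\[
\frac{\Gamma(q)}G\ge\frac{1-(1-y)^4}2-q\Big(\frac34-\rho\Big)\ge\psi(y).
\]
At $q=y_0/\bar\theta$ we have $y\le y_0$, so $\Gamma(q)\ge0$. Therefore $\Gamma$ has a root in $[y_0/\bar\theta,1)$. At this root $\theta>0$, since $\theta=0$ would make the middle expression equal to $q/4>0$. So $y>0$ and $\psi(y)\le0$, which means $y\ge y_0$. By \eqref{eq:ratio}, the equilibrium attains at least $w_0\Wsp$.

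\emph{Step 4: Exclusive mandate with $\alpha\ge\frac12$.} Let $q\ge\frac12$. Draw independent uniform variables $\zeta_i$ on $[0,1]$, and set $S=\{i:\zeta_i\le q\}$ and $S'=\{i:\zeta_i\ge1-q\}$. The two sets have the same distribution, and every creator outside $S$ belongs to $S'$. Use $\Lambda(S')$ as a trial point for $V_0(S)$. The event $i\notin S$ is independent of $S'\setminus i$, so
\[
\E V_0(S)\le\bar Q+\tfrac12(1-q)\rho\,G.
\]
Since $P(S)\ge\frac12[V(S)-V_0(S)]$, we obtain
\[
4\Gamma(q)/G\ge(1-\rho)-q(2-3\rho).
\]
The right side is positive at $q=\frac12$, so $\Gamma$ has a root in $(\frac12,1)$. At the root, $q(2-3\rho)\ge1-\rho$. This implies $\rho<\frac23$ and $y\ge\theta(1-\rho)/(2-3\rho)$.

The last quantity is at least $0.15$ whenever $f(\theta)=\theta-0.3+(0.45-\theta)(1-\theta)^4$ is nonnegative. The function $f$ is convex on $[0,0.21]$, with $f(0.18)>0.002$ and $-0.05<f'(0.18)<0$. Its tangent at $0.18$ is thus positive on that interval, and so is $f$. Hence $y\ge0.15$, and \eqref{eq:ratio} gives a welfare ratio of at least $w(0.15)>0.944$.
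\end{proof}

\subsection{Upper Bounds in Theorem~\ref{thm:welfare}(b) and (c)}

\begin{proof}
For each $n$, take the simplex market with $L$ so large that the quantities in \eqref{eq:simplex} are within $1/n$ of their limits for all $S$. Take any sharing rule and any equilibrium. No creator gains by always staying out. Summing this condition over creators gives
\begin{equation}\label{eq:nec}
\E P(S)\ge\E\sum_{i\in S}u_i(S\setminus i).
\end{equation}
Decisions are independent, so $|S|/n$ has variance at most $1/(4n)$. Every subsequence thus has a further subsequence along which $|S|/n$ converges in probability to a constant $q$. Put $y=\bar\theta q$ and note that $y/2+q/4=my$. By \eqref{eq:simplex}, the welfare ratio converges to
\[
\frac{(1-y)/2+(1-q)/4}{(1-y)^4}=w(y).
\]
Under a nonexclusive mandate, \eqref{eq:cap} and \eqref{eq:nec} give $\frac12(1-y)-\frac12(1-y)^4\ge q/4$ in the limit. This says $\psi(y)\ge0$, so $y\le y_0$ and $w(y)\le w_0$.

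Under an exclusive mandate with $\alpha=\frac12$, we have $P(S)\le V(S)/2$, so \eqref{eq:nec} gives $1-y\ge q$. Then $y\le\bar\theta/(1+\bar\theta)$, and $w(\bar\theta/(1+\bar\theta))<0.969$.
\end{proof}

\section{Proofs for Section~\ref{sec:mech}}

\subsection{Negative Weights (Proof of Lemma~\ref{lem:AS})}

\begin{proof}
Let all $c_i=1$ and put $\Lambda=\sqrt{121.8}$. Give creator $1$ the loading $3/\Lambda$, and give $2000$ other creators the loading $0.1/\Lambda$. The efforts $h_1=4$ and $h_j=0.81$ for $j\neq1$ satisfy $h_i=(1-\beta_i\Lambda)^2$ and
\[
\sum_ih_i(1-\beta_i\Lambda)\beta_i\Lambda=145.8-24=\Lambda^2.
\]
By \eqref{eq:foc}, they are the first best. Since $\sum_ih_i\beta_i^2=3/7$, the minimizer of \eqref{eq:K} at efforts $v\hsp$ is $\Lambda\cdot10v/(7+3v)$. The ratio $10v/(7+3v)$ differs from $v$ by at most $3/28$ on $[0,1]$, and $\int_0^1(1-3v)^2dv=1$. The triangle inequality in $L^2[0,1]$ gives
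\[
\int_0^1\partial_1K(v\hsp)\,dv=\int_0^1\Big(1-\frac{30v}{7+3v}\Big)^2dv\le\Big(1+\frac9{28}\Big)^2<2=\int_0^1v\,h_1\,dv.
\]
Creator $1$'s weight is negative, so her payoff as a member is negative. Her payoff as an outsider is nonnegative.
\end{proof}

\subsection{Pro Rata Sharing (Proof of Theorem~\ref{thm:prorata})}

\begin{proof}
By Proposition~\ref{prop:bounds}, each member receives $\pi_i(S)\ge\lambda u_i(S)$. In a coarse correlated equilibrium no creator gains by always joining. Summing over creators,
\begin{equation}\label{eq:cce}
\E\sum_{i\notin S}\big[\pi_i(S\cup i)-u_i(S)\big]\le0.
\end{equation}

\emph{Part (a).} For $T\subseteq S$, Proposition~\ref{prop:bounds} gives $\sum_T\pi_i(S)\ge\alpha t^2\sum_Tu_i(S\setminus T)$, where $\alpha t^2>1$. This proves the claim about groups, and singletons give dominance. With \eqref{eq:cce}, it also gives $\sum_{i\notin S}u_i(S)=0$ almost surely. Efficiency follows from \eqref{eq:dwl}.

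\emph{Part (b).} Fix $S$, with weights $\mu$, efforts $h$ and residuals $r$. Define
\[
H=I_d+\sum_jh_j\beta_j\beta_j',\qquad\ell_i(S)=h_i\,\beta_i'H^{-1}\beta_i.
\]
Then $\sum_i\ell_i(S)=\operatorname{tr}(I_d-H^{-1})\le d$.

Let $i\notin S$ have $u_i(S)>0$. Write $\tilde r=r(S\cup i)$, $\Delta=\Lambda(S\cup i)-\Lambda(S)$ and $s=\tilde r_i/r_i$. Subtracting the two identities in \eqref{eq:cross} gives
\[
\frac12|\Delta|^2+\sum_j\mu_j(\tilde r_j^3-r_j^3)(\tilde r_j-r_j)=\frac12r_i^4s^3(1-s).
\]
We have $\tilde r_j^2+\tilde r_jr_j+r_j^2\ge\frac34r_j^2$, and $\mu_jr_j^2(\tilde r_j-r_j)^2=\frac12h_j(\beta_j\cdot\Delta)^2$ by \eqref{eq:foc}. So the left side is at least $\frac38\Delta'H\Delta$. In particular $0\le s\le1$. By the Cauchy--Schwarz inequality,
\[
r_i^4(1-s)^2=h_i(\beta_i\cdot\Delta)^2\le\ell_i(S)\,\Delta'H\Delta\le\tfrac43\ell_i(S)\,r_i^4(1-s).
\]
Thus $1-s\le\frac43\ell_i(S)$ and $s^4\ge1-\frac{16}3\ell_i(S)$. Since $u_i(S\cup i)=4s^4u_i(S)$, we obtain
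\begin{equation}\label{eq:gain}
\pi_i(S\cup i)-u_i(S)\ge(4\lambda-1)\,u_i(S)\,\big[1-\kappa\,\ell_i(S)\big].
\end{equation}
This inequality holds trivially when $u_i(S)=0$.

In a pure equilibrium, \eqref{eq:gain} forces $\ell_i(S)\ge1/\kappa$ for each outsider who sells anything. There are therefore at most $\kappa d$ of them. In a coarse correlated equilibrium, \eqref{eq:dwl}, \eqref{eq:cce} and \eqref{eq:gain} give
\[
\Wsp-\E W(S)\le\E\sum_{i\notin S}u_i(S)\le\kappa\,\E\sum_{i\notin S}u_i(S)\ell_i(S)\le\kappa d\;\E\max_{i\notin S}u_i(S).
\]
Finally, creators of the same type have the same residual. If an outsider $i$ has a type shared by $k$ creators, then $\Wsp\ge V(S)\ge kr_i^4/2=2k\,u_i(S)$.
\end{proof}

\subsection{General Costs (Proof of Proposition~\ref{prop:general})}

\begin{proof}
The elasticity bound makes costs superlinear, while $K$ is smooth, concave and at most $\sum_ih_i$. So all the maximization problems below have unique solutions.

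Let $\Psi(h)=K(h)-\sum_{j\notin S}h_jC_j'(h_j)$. This function is concave, so it lies below its tangent plane at $h(S)$. By the first-order conditions at $h(S)$, every $\tilde h\ge0$ that vanishes on $S$ satisfies
\[
\Psi(\tilde h)\le\Psi(h(S))-\sum_{i\in S}h_i(S)\,C_i'(h_i(S)).
\]
Hence $V(S)-V_0(S)$ is at least the sum of members' rents, and each member receives at least $\alpha$ times her rent.

Fix creator $i$ and the decisions of the others. Let $\hat K(h_i)$ be the joint payoff of the firm and the other members, before any payment to $i$, maximized over all other efforts. It is concave, and it is differentiable by the envelope theorem. It is also convex in $1/h_i$, because
\[
K(h)=\mathbf 1'\Sigma^{-1}\mathbf 1=\max_v\Big\{2\sum_jv_j-\Big|\sum_jv_j\beta_j\Big|^2-\sum_j\frac{v_j^2}{h_j}\Big\},
\]
with sums over creators of positive effort, is a maximum of affine functions of $1/h_i$. Therefore $h^2\hat K'(h)$ is nondecreasing.

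Let $h_0$ and $h_1$ be her efforts as an outsider and as a member, and let $p_0$ and $p_1$ be her marginal costs at these efforts. If $h_0=0$, she earns nothing outside. Otherwise $\hat K'(h_0)=p_0+h_0C_i''(h_0)\ge(1+1/\mathcal E)p_0$. It follows that $h_1>h_0$ and $\hat K'(h_1)=p_1$, so
\[
h_1^2\,p_1\ge(1+1/\mathcal E)\,h_0^2\,p_0.
\]
The elasticity bound gives $h_1/h_0\le(p_1/p_0)^{\mathcal E}$. Hence $p_1/p_0\ge(1+1/\mathcal E)^{1/(1+2\mathcal E)}\ge1/\alpha$. Her rent at marginal cost $p$ is $\max_h\{ph-C_i(h)\}$, which is convex in $p$ and vanishes at $p=0$. Her rent as a member is thus at least $1/\alpha$ times her rent as an outsider, and joining is weakly better.
\end{proof}

\end{document}
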